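# Expectation Propagation in the weak-data limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dehaene and Barthelmé showed that, on smooth models with many data, Expectation Propagation (EP) behaves like Newton's method, because each likelihood factor becomes weak. Newton's method sees only the product of the factors. Does EP always forget the factorization when the factors are weak? A folk theorem says that it does, and that it turns into variational Bayes (VB).

We show that EP remembers the quadratic variation of the factors. We compute its limit with no smoothness or Fisher-information assumption, which covers singular, cusp and endpoint models. With weak factors, the limit is VB plus an Itô term and a one-step memory. Averaged EP has a third limit, whose fixed-point equation agrees with EP's only when both reduce to VB. The Itô term can decide whether inference succeeds. For the frequency of a faint sinusoid, the best EP fixed point is asymptotically exact on both sides of the detection threshold, while VB fails over a fourfold range of signal energies.

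## Introduction

EP (Minka, 2001) approximates a product of factors, called sites, by a Gaussian. Its output depends on how the target is cut into sites. Dehaene and Barthelmé (2015a) found that this dependence disappears in the large-data limit of regular models. Each site is then weak compared with the others combined, and both EP and their averaged variant, aEP, approach Newton's method.

It is tempting to think that weakness alone is responsible. A folk theorem states that EP with many negligible sites minimizes the reverse Kullback–Leibler divergence, as VB does. Dehaene (2016) argues that this holds whenever all hybrid distributions approach the global approximation.

We show that the folk theorem is false in this generality, and we find what replaces it. Let $e^{-\psi}$ be the limiting target, and let $\langle f(x),f(y)\rangle$ be the limiting quadratic variation of the sites. The fixed points of EP converge to the critical points, over Gaussians $q$, of

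$$
F(q)=E_q\psi-\mathrm{Ent}(q)-\tfrac12E_q|R_qf|^2. \tag{1}
$$

Here $R_qf$ is the residual of $f$ after its best quadratic fit under $q$. The first two terms are the VB objective. The third vanishes in regular models, where $f$ is linear, but is in general of order one.

Earlier asymptotic results on EP concern regular or strongly log-concave models (Dehaene and Barthelmé, 2015a,b), or particular mixtures (Hjort and Titterington, 2026). Opper, Paquet and Winther (2013) expand the exact answer around a given EP fixed point, which is a different problem.

Several of our tools are classical. Expanding weak messages to second order is the method behind the TAP equations and approximate message passing (Thouless et al., 1977; Plefka, 1982; Donoho et al., 2009), and our extra terms are analogues of their Onsager corrections. Itô corrections also arise in assumed-density filtering (Brigo et al., 1999). The square-root method of Section 2.4 is Le Cam's (1986). To our knowledge, the resulting limit of EP and its consequences are new.

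Section 1 puts the three algorithms in a common notation. Section 2 derives the limits of the site update, the iteration and the fixed points, first deterministically and then for random data. Section 3 gives two consequences and Section 4 discusses limitations. Full proofs are in the supplement.

### Notation and background

We work on $\mathbb R^d$ with $d$ fixed. The target is $p\propto\prod_{i=1}^n l_i$, and we write $l_i=1+u_i\ge0$.

Let $\mathcal Q$ be the space of polynomials of degree at most two, constants included. Let $\Lambda\subset\mathcal Q$ be the open set where $\int e^\lambda<\infty$. Each $\lambda\in\Lambda$ defines a Gaussian $q\propto e^\lambda$, with expectation $E_q=E_\lambda$ and entropy $\mathrm{Ent}(q)$.

Given a basis $(e_j)$ of $\mathcal Q$ that is orthonormal in $L^2(q)$, define

$$
P_\lambda u=P_qu=\sum_j e_j\,E_q[e_ju],\qquad R_\lambda u=u-P_\lambda u .
$$

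These formulas also apply to measures and to functions with values in a Hilbert space. We use $|\cdot|$ for Euclidean and Hilbert norms, and $\mathbb E$ for expectation over data.

## 1 From Newton's method to EP

Given a cavity $c\in\Lambda$ and a site $1+u$, EP finds the quadratic $m=M(c,u)$ for which $e^{c+m}$ has the same mass, mean and covariance as the hybrid $(1+u)e^c$. Equivalently,

$$
P_c(e^m)=1+P_cu. \tag{2}
$$

The update is defined when the hybrid has positive mass and nonsingular covariance. We compare three iterations:

$$
\begin{aligned}
\text{parallel EP:}&\quad a_i^{t+1}=M(\lambda^t-a_i^t,u_i),\qquad \lambda^{t+1}=\textstyle\sum_i a_i^{t+1};\\
\text{aEP:}&\quad \lambda^{t+1}=\textstyle\sum_i M\big((1-\tfrac1n)\lambda^t,u_i\big);\\
\text{VB:}&\quad \lambda^{t+1}=-P_{\lambda^t}\psi,\qquad\text{for a target }e^{-\psi}.
\end{aligned}
$$

We start EP from $a_i^0=\lambda^0/n$. Constant terms do not affect the Gaussians, but they record EP's approximation of the evidence: at a fixed point, $Z_{EP}=\int e^\lambda$.

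The VB step is Newton's step with the gradient and Hessian averaged under the current Gaussian. Its fixed points are the critical points of $KL(q\|p)$ (Opper and Archambeau, 2009; Dehaene, 2016).

## 2 Asymptotic behavior with weak sites

### 2.1 Assumptions

Let $w\propto e^{-|x|}$ be a probability density. We measure the strength of a site by

$$
\|u\|=\int w\,d|u|.
$$

This norm allows discontinuous, unbounded and vanishing sites. A *test function* is a continuous $\alpha$ with $\alpha/w\to0$ at infinity. We write $\rightharpoonup$ for convergence of measures against test functions, using the weight $w\otimes w$ on $\mathbb R^{2d}$.

For each $n$, order the sites by decreasing $\|u_{n,i}\|$. Their sum and their quadratic variation are

$$
S_n=\sum_i u_{n,i},\qquad K_n=\sum_i u_{n,i}\otimes u_{n,i}.
$$

Our assumptions are:

- **(A)** $\|S_n\|+\sum_i\|u_{n,i}\|^2$ is bounded.
- **(B)** $S_n\rightharpoonup S$, $K_n\rightharpoonup K$, and $u_{n,k}\rightharpoonup u_k$ for each $k$.

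By weak-* compactness, (A) implies (B) along a subsequence, so (B) only gives names to the limits. We pay special attention to the case where every site is weak:

- **(W)** $\max_i\|u_{n,i}\|\to0$, and $K$ has density $\langle f(x),f(y)\rangle$, where $f$ is a continuous map of polynomial growth into a separable Hilbert space.

Under (W) we set $\psi=-S+\frac12|f|^2$. This mirrors Itô's formula $\prod(1+u_i)\approx\exp(\sum u_i-\frac12\sum u_i^2)$. In Section 2.4, $\psi$ is the usual limiting negative log-likelihood.

### 2.2 Limit of the updates

A typical site has size $n^{-1/2}$. Second-order terms are negligible for one site, but $n$ of them add up to order one. They are described by

$$
B_{\lambda,\lambda'}(u\otimes v)=P_\lambda\Big[\tfrac12(P_\lambda u)(P_\lambda v)+(P_{\lambda'}u)(R_\lambda v)\Big].
$$

Each coefficient of this polynomial integrates $u\otimes v$ against a finite sum of products of test functions. Thus $B_{\lambda,\lambda'}(K)$ is defined for any $K$. We allow the value $\lambda'=\varnothing$, with $P_\varnothing=0$.

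**Theorem 1 (Limit of the site update).** *Fix a compact $\mathcal C\subset\Lambda$ and $C_0>0$. There are $\varepsilon_0,C>0$ with the following property. If $\lambda\in\mathcal C$, $\lambda'\in\mathcal C\cup\{\varnothing\}$, $\|u\|\le\varepsilon_0$ and $|a-P_{\lambda'}u|\le C_0\|u\|^2$, then*

$$
\big|M(\lambda-a,u)-P_\lambda u+B_{\lambda,\lambda'}(u\otimes u)\big|\le C\|u\|^3 .
$$

In EP, $\lambda'$ is the previous iterate. It enters because the message removed from the cavity was computed there.

Summing over sites gives a limit in Lévy–Khintchine form, with a linear part, a quadratic part and compensated jumps. Put

$$
\Phi_t(S,K)=P_{\lambda^t}S-B_{\lambda^t,\lambda^{t-1}}(K).
$$

Starting from $\lambda^0\in\Lambda$, $\lambda^{-1}=\varnothing$ and $a_k^0=0$, define

$$
\begin{aligned}
a_k^{t+1}&=M(\lambda^t-a_k^t,u_k),\\
\lambda^{t+1}&=\Phi_t(S,K)+\sum_{k\ge1}\big[a_k^{t+1}-\Phi_t(u_k,u_k\otimes u_k)\big].
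\end{aligned} \tag{3}
$$

**Theorem 2 (Limit of EP and aEP).** *Assume (A) and (B). Suppose that, for $t<T$, $\lambda^t\in\Lambda$ and the updates $M$ in (3) are defined. Then the series converge absolutely, $T$ steps of parallel EP are defined for large $n$, and $\lambda_n^t\to\lambda^t$ for $t\le T$.*

*The same holds for aEP, with $\lambda^{t-1}$ replaced by $\varnothing$ and all cavities in (3) replaced by $\lambda^t$.*

*Under (W), writing $P=P_{\lambda^t}$, $R=R_{\lambda^t}$ and $P'=P_{\lambda^{t-1}}$, the limits are*

$$
\begin{aligned}
\text{EP:}&\quad\lambda^{t+1}=P\big[-\psi+\tfrac12|Rf|^2+\langle Rf,\;Pf-P'f\rangle\big],\\
\text{aEP:}&\quad\lambda^{t+1}=P\big[-\psi+\tfrac12|Rf|^2+\langle Rf,\;Pf\rangle\big].
\end{aligned} \tag{4}
$$

The first term in (4) is the VB step. We call the second the *Itô term* and the third the *memory term*. At a fixed point the memory term vanishes for EP, but in general not for aEP.

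### 2.3 Where the fixed points go

The next result applies to every update schedule, since they all have the same fixed points.

**Theorem 3 (Limit of the fixed points).** *Assume (A), (B) and (W), and let $\mathcal C$ be a compact set of nondegenerate Gaussians. For large $n$ there is a smooth function $F_n$, defined near $\mathcal C$, such that:*

1. *the EP fixed points with $q\in\mathcal C$ correspond one-to-one to the critical points of $F_n$ in $\mathcal C$;*
2. *at each of them, $\log Z_{EP}=-F_n(q)$;*
3. *$F_n$ converges to the function $F$ of (1), uniformly on $\mathcal C$ together with its first two derivatives.*

*In particular, limits of fixed points in $\mathcal C$ are critical points of $F$. Each nondegenerate critical point of $F$ has a neighborhood that contains exactly one fixed point for large $n$.*

### 2.4 Large-data limit

Let $y_1,\dots,y_n$ be i.i.d. with density $\mathsf p_0$, from a jointly measurable family $(\mathsf p_x)$. The parameter $x$ is centered at the truth and rescaled, so the family depends on $n$. The sites are $l_i(x)=\mathsf p_x(y_i)/\mathsf p_0(y_i)$. A prior that flattens on this scale is one more site with $\|u\|\to0$, and it does not change the limits.

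Define $s_x=2\sqrt n(\sqrt{\mathsf p_x}-\sqrt{\mathsf p_0})$. Our first condition only concerns the Hellinger distance.

**Theorem 4 (EP in a general large-data limit).** *Suppose that $\int s_x^2\le C(1+|x|)^C$ for all $n$ and $x$. Then every subsequence has a further subsequence along which the datasets can be coupled so that (A) and (B) hold almost surely.*

*Suppose also that, for a continuous Hilbert-valued $f$ and all $x,x'$ and $\eta>0$,*

$$
\int s_xs_{x'}\to\langle f(x),f(x')\rangle,\qquad
\int s_x^2\,\mathbf 1\big\{|\sqrt{\mathsf p_x}-\sqrt{\mathsf p_0}|>\eta\sqrt{\mathsf p_0}\big\}\to0. \tag{5}
$$

*Then the coupling can be chosen so that (W) holds too, and $S$ is the centered Gaussian process with covariance $\langle f(x),f(x')\rangle$.*

Condition (5) is the classical condition for a Gaussian limit experiment, whose log-likelihood is $S-\frac12|f|^2=-\psi$. So the limit of EP depends on the model only through its limit experiment. Here are four standard types of limit (see Ibragimov and Has'minskii, 1981, for cusps and endpoints).

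- **Regular models.** Here $f$ is linear and $\psi$ is quadratic. Both algorithms reach the limiting posterior in one step, as Newton's method does.
- **Singular models.** For $y\sim\mathcal N(\theta^3,1)$ and $\theta=n^{-1/6}x$, we get $f(x)=x^3$.
- **Cusps.** Here $S$ is fractional Brownian motion, with $|f(x)-f(x')|^2=|x-x'|^{2H}$. By Mehler's formula, the nonconstant Hermite components of $f$ have squared norms equal to the corresponding Taylor coefficients of $s\mapsto-2^{H-1}(1-s)^HE_q|x-\mu|^{2H}$, where $\mu$ is the mean of $q$. Summing those of order at least three gives
$$E_q|R_qf|^2=2^{H-2}(1-H)(2-H)\,E_q|x-\mu|^{2H}.$$
- **Endpoints.** For $y\sim\theta+\mathrm{Exp}(1)$ and $\theta=x/n$, condition (5) fails. We get $u_k=-\mathbf 1\{x>\Gamma_k\}$ for a Poisson process $(\Gamma_k)$, with $S=x+\sum u_k$ and $K=\sum u_k\otimes u_k$. Then (3) is EP on infinitely many hard constraints, with a fixed factor $e^x$.

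## 3 Consequences of the Itô term

### 3.1 When VB, aEP and EP agree

Take the singular model above with a flat prior, $n$ even, and half of the data at each of $\pm1$. The sites are $\exp(\pm x^3/\sqrt n-x^6/2n)$, so the target is $e^{-x^6/2}$ for every $n$. Assumptions (A), (B) and (W) hold with $S=0$ and $f=x^3$.

Under $q=\mathcal N(0,\sigma^2)$ we have $Pf=3\sigma^2x$. The limiting fixed-point equations then give

$$
\sigma^{-6}=45\ \ \text{(VB)},\qquad \sigma^{-6}=27\ \ \text{(EP)},\qquad \sigma^{-6}=9\ \ \text{(aEP)}.
$$

Every hybrid converges to $q$, so this contradicts the folk theorem.

We can say exactly when the equations agree. Let $U_{VB}(\lambda)=-P_\lambda\psi$, and let $U_{EP}(\lambda)$ and $U_{aEP}(\lambda)$ be the right-hand sides of (4) at $\lambda^{t-1}=\lambda^t=\lambda$.

**Theorem 5 (aEP matches EP only when both are VB).** *For $f$ as in (W), the following are equivalent:*

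- *(a) $f$ is a polynomial of degree at most two;*
- *(b) $U_{EP}(\lambda)-U_{VB}(\lambda)$ is a constant polynomial for every $\lambda$;*
- *(c) $U_{aEP}(\lambda)-U_{EP}(\lambda)$ is a constant polynomial for every $\lambda$.*

*When they hold, the three limiting iterations coincide.*

The implication from (c) to (a) is the substantial one. It uses the heat equation satisfied by the Hermite coefficients of $f$.

*Remark.* aEP can be repaired without storing site parameters. After the first step, use the cavity $\lambda^t-M(\lambda^{t-1},u_i)$ for site $i$. By Theorem 1, $M(\lambda^{t-1},u_i)=P_{\lambda^{t-1}}u_i+O(\|u_i\|^2)$. A second application shows that, under (A), (B) and (W), this algorithm has the same limit as EP. It stores two global iterates.

### 3.2 A multimodal target on which EP is exact and VB is not

Dehaene and Barthelmé (2015a) show that sharp, isolated modes each carry an EP fixed point. Following Minka (2001), one may choose among fixed points by their evidence. We now show that the Itô term can be exactly what makes this choice correct.

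We estimate the frequency $x_0$ of a faint sinusoid from

$$
y_j=\delta e^{\mathrm it_jx_0}+z_j,\qquad t_j=\frac{2j-1-n}{n},\qquad j=1,\dots,n.
$$

The real and imaginary parts of the $z_j$ are independent standard normals, and each observation is a site. The prior $q_0=\mathcal N(0,\tau^2)$ is kept exactly, as is usual for Gaussian priors. For fixed $\kappa\in(0,1)$ and $c>0$, we take

$$
\tau=n^\kappa,\qquad x_0=O(\tau),\qquad n\delta^2=c\log\tau .
$$

The threshold effect in such problems is well known (Rife and Boorstyn, 1974), as is its link with the random energy model (Merhav, 2011). Here the threshold is $c=2$. Above it, one peak of the likelihood locates $x_0$. Below it, the posterior mass is shared among many spurious peaks.

Let $q_{EP}$ be any EP fixed point of largest evidence, and let $q_{VB}$ be any Gaussian minimizer of $KL(q\|p)$. We compare them with the posterior $p$ through

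$$
D(p,q)=\sup_{I\text{ an interval}}|p(I)-q(I)|.
$$

**Theorem 6 (EP is exact on both sides of the threshold).** *With probability tending to one, $q_{EP}$ exists. For every $c\ne2$, with $Z$ the true evidence,*

$$
D(p,q_{EP})\to0\qquad\text{and}\qquad Z_{EP}/Z\to1
$$

*in probability. For every $c\in(\frac12,2)$, $D(p,q_{VB})\to1$ in probability.*

The mechanism is as follows. VB averages the log-likelihood, so it undervalues a wide Gaussian by $n\delta^2/2$. As soon as $c>\frac12$, it prefers a narrow noise peak. The Itô term adds $n\delta^2/2$ to the log-evidence of wide Gaussians and nothing to that of very narrow ones. EP therefore switches from wide to narrow at the same threshold as the posterior.

## 4 Conclusion

In the limit, EP retains three things about its factorization: the sum of the sites, their quadratic variation, and the sites that remain strong. In regular models the posterior alone determines the outcome, which is why the limit looks like Newton's method. Outside them, VB, aEP and EP are in general different algorithms, and the difference can separate exact credible intervals from useless ones.

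Our results have limits. Theorem 2 covers finitely many parallel steps and does not treat sequential dynamics. Theorem 3 describes fixed points in compact sets. Theorem 6 is global, but it does not say that an iteration finds the best fixed point, and it leaves the case $c=2$ open.

## Supplementary information

## 5 Proofs

We use one fact throughout. For any polynomial $b$, the map $\lambda\mapsto be^\lambda/w$ is smooth from $\Lambda$ into $C_0(\mathbb R^d)$. Hence $P_\lambda u$ is jointly smooth in $(\lambda,u)$. Moreover, if a bounded sequence satisfies $u_n\rightharpoonup u$, then $P_\lambda u_n\to P_\lambda u$ locally uniformly in $\lambda$, with all derivatives. The same statements hold for $B_{\lambda,\lambda'}(K)$.

### 5.1 The site update (Theorem 1)

By (2), $M(c,u)=N(c,P_cu)$, where $N$ converts moments into natural parameters. The function $N$ is smooth on an open set containing $\Lambda\times\{0\}$, and $N(c,0)=0$. Expanding $P_c(e^m)=1+r$ gives

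$$
N(c,r)=r-\tfrac12P_c(r^2)+O(|r|^3),
$$

uniformly for $c$ in compact sets.

For $b\in\mathcal Q$, differentiate the normal equation $\int b\,e^{\lambda+sa}(u-P_{\lambda+sa}u)=0$ at $s=0$. This gives $\frac{d}{ds}P_{\lambda+sa}u\,|_{s=0}=P_\lambda[aR_\lambda u]$. Therefore

$$
P_{\lambda-a}u=P_\lambda u-P_\lambda[aR_\lambda u]+O(|a|^2\|u\|).
$$

Substitute this for $r$, with $c=\lambda-a$, and use $a=P_{\lambda'}u+O(\|u\|^2)=O(\|u\|)$. The second-order terms sum to $-B_{\lambda,\lambda'}(u\otimes u)$, and the rest is $O(\|u\|^3)$. ∎

### 5.2 The iterations (Theorem 2)

The first EP step is unchanged if we take $\lambda_n^0=(1-\frac1n)\lambda^0$ and $a_{n,k}^0=0$. With this convention, we prove by induction on $t$ that:

1. $\lambda_n^t\to\lambda^t$;
2. $a_{n,k}^t\to a_k^t$ for each $k$;
3. there are $C_t,k_t$ such that $|a_{n,k}^t-P_{\lambda_n^{t-1}}u_{n,k}|\le C_t\|u_{n,k}\|^2$ for all large $n$ and all $k\ge k_t$.

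These hold at $t=0$. Suppose they hold up to $t<T$. By (A) and the ordering, $\|u_{n,k}\|^2\le C/k$. Theorem 1 therefore applies to all $k$ beyond some $k_{t+1}$, for large $n$.

Write $\Phi_{n,t}$ for $\Phi_t$ evaluated at $(\lambda_n^t,\lambda_n^{t-1})$, and set

$$
\Delta_{n,k}=a_{n,k}^{t+1}-\Phi_{n,t}(u_{n,k},u_{n,k}\otimes u_{n,k}).
$$

For $k\ge k_{t+1}$ we get $|\Delta_{n,k}|\le C\|u_{n,k}\|^3\le C'k^{-3/2}$. This gives statement 3 at $t+1$.

For each fixed $k$, $N$ is continuous on its open domain. So $a_{n,k}^{t+1}$ is eventually defined and converges to $a_k^{t+1}$, which is statement 2. By linearity,

$$
\lambda_n^{t+1}=\Phi_{n,t}(S_n,K_n)+\sum_k\Delta_{n,k}.
$$

Dominated convergence gives statement 1 and the absolute convergence of the series. For aEP, every step is treated like the first.

Under (W), all $u_k$ vanish, and (3) reads

$$
\lambda^{t+1}=P\big[S-\tfrac12|Pf|^2-\langle P'f,Rf\rangle\big],
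$$

with $P'=0$ for aEP. Substituting $S=-\psi+\frac12|Pf+Rf|^2$ gives (4). ∎

### 5.3 The fixed points (Theorem 3)

We use the EP energy of Minka (2001), with the site parameters eliminated.

**Solving for one site.** At a fixed point $\lambda=\sum a_i$, each $a=a_i$ satisfies $\lambda-a\in\Lambda$ and

$$
P_q[(1+u)e^{-a}]=1. \tag{6}
$$

This equation has at most one solution. Indeed, two solutions satisfy

$$
E_q[(1+u)(e^{-a}-e^{-a'})(a-a')]=0.
$$

The integrand is nonpositive, so $a=a'$ almost everywhere on $\{1+u>0\}$. That set has positive measure, so the two polynomials are equal.

At $u=a=0$, the derivative of the left side of (6) in $a$ is $-I$. The implicit function theorem gives a smooth solution $A(q,u)$ near $\mathcal C\times\{0\}$, with $A=P_qu+O(\|u\|^2)$. Taking $E_q$ in (6) and expanding gives $E_q[u-A-uA+\frac12A^2]=O(\|u\|^3)$. Hence

$$
E_qA(q,u)=E_qu-\tfrac12E_q(P_qu)^2+O(\|u\|^3). \tag{7}
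$$

The derivatives of $A$ up to order five are bounded near the compact set $\mathcal C\times\{0\}$. So the first two $q$-derivatives of the Taylor remainder in (7) are also $O(\|u\|^3)$.

**The energy.** Define

$$
F_n(q)=-\sum_iE_qA(q,u_{n,i})-\mathrm{Ent}(q).
$$

By (A) and (W), $\sum_i\|u_{n,i}\|^3\to0$. So (7) and (B) give convergence, with two derivatives, to $-E_qS+\frac12E_q|P_qf|^2-\mathrm{Ent}(q)$. This equals $F(q)$.

By (6), the function $a\mapsto E_q[(1+u)e^{-a}-1+a]$ is stationary at $A$, with value $E_qA$. Thus we may hold $a$ fixed when differentiating $E_qA$ in $\lambda$. In the direction $b\in\mathcal Q$, the derivative is

$$
\mathrm{Cov}_q\big(b,(1+u)e^{-A}-1+A\big)=\mathrm{Cov}_q(b,A),
$$

using (6) again. The derivative of $-\mathrm{Ent}$ is $\mathrm{Cov}_q(b,\lambda)$. So $q$ is critical for $F_n$ exactly when $\lambda-\sum_iA(q,u_{n,i})$ is constant.

There is a unique choice of the constant term of $\lambda$ that makes this difference zero. It gives the fixed point, and there $\log\int e^\lambda=E_q\lambda+\mathrm{Ent}(q)=-F_n(q)$. The final claims follow from the convergence of derivatives and the inverse function theorem. ∎

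**A global version.** Suppose that $l_j=e^{-\phi_j}$, with $\sum_j\|\phi_j\|_\infty^3\to0$, and that a Gaussian prior $q_0$ is kept exactly. Equation (6) is covariant under affine changes of variable, and these preserve the supremum norm, which dominates $\|\cdot\|$. So (7) for the standard Gaussian applies uniformly to *all* Gaussians, with remainder $O(\|\phi\|_\infty^3)$.

The solution $A$ is smooth in $q$, because the derivative of (6) in $a$ is minus a positive definite Gram operator. Substituting $u=-\phi+\frac12\phi^2+O(\|\phi\|_\infty^3)$ gives

$$
F_n(q)=KL(q\|q_0)+\sum_jE_q\phi_j-\tfrac12\sum_jE_q(R_q\phi_j)^2+o(1) \tag{8}
$$

uniformly in $q$. For fixed $n$, this differs from $KL(q\|q_0)$ by a bounded function. Hence $F_n$ has a global minimizer, and its global minimizers are exactly the fixed points of largest evidence.

### 5.4 Random data (Theorem 4)

Let $g_i=\sqrt{l_i}-1$, so that $u_i=2g_i+g_i^2$. Write $\|\cdot\|_2$ for the norm of $L^2(w)$. We have

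$$
n\,\mathbb Eg_i(x)^2\le\tfrac14\int s_x^2,\qquad n\,\mathbb Eg_i(x)=-\tfrac18\int s_x^2 .
$$

So $\mathbb E\sum\|g_i\|_2^2$ and $\mathbb E\|\sum g_i\|_2^2$ are bounded. Also,

$$
\|u_i\|\le2\|g_i\|_2+\|g_i\|_2^2,\qquad \|S_n\|\le2\Big\|\sum g_i\Big\|_2+\sum\|g_i\|_2^2 .
$$

The quantity in (A) is therefore tight.

Form a random element of $\mathbb R^{\mathbb N}$ from that quantity, from $\max_i\|u_i\|$, and from the integrals of $S_n$, $K_n$ and each $u_{n,k}$ against countable dense sets of test functions. It is tight, so it converges in law along a subsequence. Skorokhod's representation makes this convergence almost sure, and the transfer theorem attaches datasets with the right laws (Kallenberg, 2002). This gives (A) and (B).

Now assume (5). Its second condition covers the set $\{\mathsf p_0=0\}$, so

$$
4n\,\mathbb Eg(x)g(x')\to\langle f(x),f(x')\rangle,\qquad 2n\,\mathbb Eg(x)\to-\tfrac14|f(x)|^2.
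$$

Put $g^>=g\mathbf 1\{|g|>\eta\}$. Dominated convergence gives $n\mathbb E\|g^>\|_2^2\to0$. Since $\|g\|_2\le\eta+\|g^>\|_2$,

$$
n\,\mathbb E\big[\|g\|_2^2;\ \|g\|_2>2\eta\big]\le4n\,\mathbb E\|g^>\|_2^2\to0. \tag{9}
$$

Hence $\max_i\|u_i\|\to0$ in probability. By the Lindeberg–Feller theorem, the integrals of $2\sum(g_i-\mathbb Eg_i)$ against test functions converge jointly to those of the stated Gaussian process.

Any sum of i.i.d. variables with $|X_i|\le C\|g_i\|_2^2$ differs from its mean by $o_P(1)$. To see this, discard the terms with $\|g_i\|_2>2\eta$, using (9). The remaining sum has variance $O(\eta^2)$, and $\eta$ is arbitrary.

Taking $X_i=\int\alpha g_i^2$ shows that $\sum g_i^2$ converges to $\frac14|f|^2$ against each test function. This cancels the mean of $2\sum g_i$ and identifies $S$. Taking $X_i=4\int\alpha g_i\int\alpha'g_i$ identifies $K$, since replacing $2g_i$ by $u_i$ changes the sum by $O_P(\sum\|g_i\|_2^3)=o_P(1)$. ∎

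### 5.5 Agreement of the three algorithms (Theorem 5)

Under (a), $Rf=0$. This gives (b), (c) and the last claim.

**(b) implies (a).** Since $P_\lambda f$ is a least-squares fit, the derivative of $E_\lambda|R_\lambda f|^2$ in the direction $b$ is $\mathrm{Cov}_\lambda(b,|R_\lambda f|^2)$. It vanishes by (b), so $E_q|R_qf|^2$ does not depend on $q$. This quantity is at most $E_q|f-f(0)|^2$, which tends to zero as $q$ shrinks to the origin. So $R_qf=0$.

**(c) implies (a).** We first reduce to one dimension. For an invertible matrix $G$, put $g(z)=f(\mu+Gz)$. Condition (c) says that

$$
E\big[b(z)\langle Pg,Rg\rangle\big]=0
$$

for all centered quadratics $b$, with $E$, $P$ and $R$ taken under the standard Gaussian. By continuity and polynomial growth, this extends to singular $G$. Taking $G$ with one nonzero column shows that the restriction of $f$ to any line satisfies (c).

If all these restrictions are quadratic, then so is $f$. Indeed, every mollification of $f$ then has vanishing third directional derivatives, and so is quadratic by polarization. We may thus assume $d=1$.

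Let $c_k(\mu,v)=\partial_\mu^kEf(\mu+\sqrt v\,z)$, and write $[jk]=\langle c_j,c_k\rangle$. In terms of the Hermite polynomials $H_k$,

$$
f(\mu+\sqrt v\,z)=\sum_k\frac{v^{k/2}}{k!}c_kH_k(z),\qquad \partial_\mu c_k=c_{k+1},\qquad \partial_vc_k=\tfrac12c_{k+2}.
$$

Test the condition with $b=H_1$ and $b=H_2$. The only nonzero triple products that occur are $E[H_1H_2H_3]=6$ and $E[H_2^2H_4]=24$. So, for all $(\mu,v)$,

$$
[23]=0,\qquad [13]+\tfrac v2[24]=0 .
$$

Applying $\partial_\mu$, $\partial_\mu^2$ and $\partial_v$ to the first identity gives

$$
[24]=-[33],\qquad 3[34]+[25]=0,\qquad [34]+[25]=0.
$$

Thus $[34]=0$, and applying $\partial_\mu$ gives $[35]=-[44]$.

The second identity now reads $[13]=\frac v2[33]$. Its $\mu$-derivative gives $[14]=0$, and a further $\mu$-derivative gives $[15]=-[24]=[33]$. Its $v$-derivative is

$$
\tfrac12\big([33]+[15]\big)=\tfrac12[33]+\tfrac v2[35].
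$$

This says that $|c_3|^2+v|c_4|^2=0$. So $c_3=0$, and every Gaussian smoothing of $f$ is quadratic. Letting $v\to0$ proves (a). ∎

### 5.6 The faint sinusoid (Theorem 6)

Put $L=\log\tau$ and $\rho=n\delta^2=cL$. All bounds below hold with probability tending to one, and all limits are in probability.

We drop constant factors from the sites, which does not change $Z_{EP}/Z$. Then $\phi_j(x)=-\delta\,\mathrm{Re}(\bar y_je^{\mathrm it_jx})$, and $\psi=\sum\phi_j$ satisfies

$$
-\psi(x)=\rho\,k(x-x_0)+\sqrt\rho\,\xi(x),\qquad k(x)=\frac1n\sum_j\cos(t_jx)=\frac{\sin x}{n\sin(x/n)} .
$$

Here $\xi(x)=n^{-1/2}\sum\mathrm{Re}(\bar z_je^{\mathrm it_jx})$ is a stationary Gaussian process with covariance $k$ and period $2\pi n$.

All derivatives of $k$ are bounded by one, and $k''(0)\to-\frac13$. We have $|k(x)|\le2/|x|$ for $|x|\le n$, and $k(x)\to\sin(x)/x$ locally uniformly. So, for each $\eta>0$, $k$ stays bounded away from one on $\eta\le|x|\le n$.

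**Step 1: the energy.** We have $\sum\|\phi_j\|_\infty^3=O(n\delta^3)\to0$, so (8) applies and $q_{EP}$ exists. Next,

$$
\phi_j(x)\phi_j(x')=\tfrac{\delta^2}{2}\Big[|y_j|^2\cos\big(t_j(x-x')\big)+\mathrm{Re}\big(\bar y_j^2e^{\mathrm it_j(x+x')}\big)\Big].
$$

Replacing $y_j$ by $z_j$ changes the sum over $j$ by $O(n\delta^3)$. The variables $|z_j|^2-2$ and $\bar z_j^2$ are centered and subexponential. Their trigonometric sums are $O(n)$-Lipschitz, so Bernstein's inequality on a grid of mesh $1/n$ over one period bounds them uniformly by $O(\sqrt{nL})$. Therefore

$$
\sum_j\phi_j(x)\phi_j(x')=\rho\,k(x-x')+o(1)
$$

uniformly in $x,x'$.

For $q=\mathcal N(\mu,\sigma^2)$, the degree-$h$ Hermite component of $e^{\mathrm itx}$ has squared norm $e^{-\sigma^2t^2}(\sigma t)^{2h}/h!$. Also $E_q(R_q\phi)^2=E_q\phi^2-\sum_{h\le2}(E_q[e_h\phi])^2$, with $E_q|e_h|\le1$. Hence, uniformly in $q$,

$$
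\sum_jE_q(R_q\phi_j)^2=\rho\,r+o(1),\qquad r=\frac1n\sum_j\Pr\big(\mathrm{Poisson}(\sigma^2t_j^2)\ge3\big).
$$

Write $m=E_qk(\cdot-x_0)$ and $\xi(q)=E_q\xi$. By (8), $q_{EP}$ maximizes

$$
G(q):=-F_n(q)-\tfrac\rho2=\rho m+\sqrt\rho\,\xi(q)-\tfrac\rho2(1-r)-KL(q\|q_0)+o(1), \tag{10}
$$

while $q_{VB}$ maximizes

$$
G_{VB}(q)=\rho m+\sqrt\rho\,\xi(q)-KL(q\|q_0).
$$

Here $KL(q\|q_0)=\log(\tau/\sigma)+(\mu^2+\sigma^2)/2\tau^2-\frac12$.

The variance of $\xi(q)$ is $v=n^{-1}\sum e^{-\sigma^2t_j^2}$. Cauchy–Schwarz, the Poisson tail and a comparison of sums with integrals give

$$
m^2\le v\le1-r,\qquad r\le\sigma^6,\qquad 1-r\le C/\sigma\ \text{ for }\sigma\le n. \tag{11}
$$

**Step 2: the noise.** The process $\xi$ and its first three derivatives have variance at most one, and Lipschitz constant at most $n^{-1/2}\sum|z_j|=O(\sqrt n)$. A union bound on a grid of mesh $1/n$ shows that they are all uniformly $O(\sqrt L)$. In particular, $\xi(q)$ is $O(\sqrt L)$-Lipschitz in $(\mu,\sigma)$.

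All terms of $G$ and $G_{VB}$ other than the divergence are thus $O(L)$. Comparing with $q=q_0$, both maximizers have $KL(q\|q_0)=O(L)$, so they satisfy $|\mu|,\sigma\le\tau L$. We split this range into three regions and use a Gaussian union bound on each.

*Wide: $\sigma\ge L^3$.* Here $v\le C/L^3$, and a grid of mesh $1/n$ gives $|\xi(q)|\le C/L$. With (11),

$$
G(q)=-KL(q\|q_0)+o(1),\qquad G_{VB}(q)=-KL(q\|q_0)+o(1). \tag{12}
$$

*Narrow and far: $\sigma<L^3$ and $|\mu-x_0|>L^5$.* A grid of mesh $1/L$ has $e^{L+o(L)}$ points, and $\sqrt v$ is 1-Lipschitz in $\sigma$. So $\xi(q)\le\sqrt{2vL}+o(\sqrt L)$. Chebyshev's inequality and the decay of $k$ give $m=O(L^{-4})$. Also $KL(q\|q_0)\ge L-o(L)$. Hence

$$
G(q)\le L\big(\sqrt{2cv}-cv/2-1\big)+o(L)=-L\big(1-\sqrt{cv/2}\big)^2+o(L). \tag{13}
$$

*Narrow and near: $\sigma<L^3$ and $|\mu-x_0|\le L^5$.* The grid now has $L^{O(1)}$ points, so $|\xi(q)|=O(\sqrt{\log L})$. This bound includes $\sigma=0$, that is, the values $\xi(\mu)$. Hence

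$$
G(q)\le L\big(c(m-v/2)-1\big)+o(L),\qquad m-v/2\le m-m^2/2\le\tfrac12 . \tag{14}
$$

**Step 3: splitting the posterior.** Let $Y=\exp(\sqrt\rho\,\xi-\rho/2)$, which has mean one. The posterior is proportional to

$$
q_0(x)\,e^{\rho k(x-x_0)}\,Y(x),
$$

whose total mass is $Ze^{-\rho/2}$. There are again three regions.

- On $|x|>\tau L$, the mass is at most $e^{O(L)-L^2/2}\to0$.
- On the *bulk*, where $|x|\le\tau L$ and $|x-x_0|>L^5$, we have $e^{\rho k}=1+o(1)$ uniformly. Its mass is bounded in probability, by Markov's inequality.
- On $|x-x_0|\le L^5$, the density equals

$$
\exp\big\{L\big(c\,k(x-x_0)-c/2-1\big)+o(L)\big\}. \tag{15}
$$

**Step 4: EP for $c<2$.** The bounds (13) and (14) tend to $-\infty$, whereas $G(q_0)=o(1)$. By (12), $KL(q_{EP}\|q_0)\to0$ and $Z_{EP}e^{-\rho/2}\to1$.

For the posterior, the mass in (15) tends to zero, so only the bulk matters. Choose $\eta>0$ with $c(\frac12+\eta)<1$, and let $\tilde Y=Y\mathbf 1\{\xi\le(1+\eta)\sqrt\rho\}$. Then

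$$
\mathbb E(Y-\tilde Y)=\Pr\big(\mathcal N(0,1)>\eta\sqrt\rho\big)\to0 .
$$

We always have $\mathbb E\tilde Y(x)\tilde Y(x')\le\tau^{c(1/2+\eta)}$. For bulk points with $|x-x'|\ge L^2$, this expectation is at most $e^{\rho k(x-x')}=1+o(1)$. The other pairs have $q_0\otimes q_0$-measure $O(L^2/\tau)$.

So, for each fixed interval $I$, the integral of $q_0\tilde Y$ over the bulk part of $\tau I$ has variance tending to zero. Its mean tends to the standard normal measure of $I$. It follows that $Ze^{-\rho/2}\to1$ and, by Pólya's theorem, that $D(p,q_0)\to0$. Pinsker's inequality then gives $D(p,q_{EP})\to0$.

**Step 5: EP for $c>2$.** The Gaussian $\mathcal N(x_0,1/L)$ has $G=(c/2-1)L+o(L)$. By (12)–(14), $q_{EP}$ is narrow and near, and $m-v/2\to\frac12$. This forces $m\to1$ and $v\to1$. Hence $\sigma\to0$ and $\mu-x_0\to0$.

Let $\hat x$ minimize $\psi$ on $|x-x_0|\le L^5$. The bound on $\xi$ in this region gives $\hat x-x_0\to0$, so $\psi'(\hat x)=0$. We have $\sup|\psi'''|=O(\rho)$ by Step 2, and $\psi''(x_0)=\rho(\frac13+o(1))$ because $\xi''(x_0)$ is bounded in probability. Thus

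$$
\psi(x)=\psi(\hat x)+\tfrac\rho6(x-\hat x)^2\big(1+o(1)+O(|x-\hat x|)\big). \tag{16}
$$

By Step 3, the posterior mass of every fixed neighborhood of $x_0$ tends to one. So (16) shows that the total variation distance between $p$ and $\mathcal N(\hat x,3/\rho)$ tends to zero. It also shows that $Z/\hat Z\to1$, where

$$
\hat Z=q_0(\hat x)\,e^{-\psi(\hat x)}\sqrt{6\pi/\rho}.
$$

Put $a^2=\rho(\mu-\hat x)^2/3$ and $s^2=\rho\sigma^2/3$. Along any sequence with $|\mu-\hat x|+\sigma\to0$, we have $\rho r\le\rho\sigma^6=o(s^2)$. So (8) and (16) give

$$
F_n(q)=-\log\hat Z+\big(1+o(1)\big)\frac{a^2+s^2}{2}-\log s-\frac12+o(1).
$$

Comparing $q_{EP}$ with the choice $(a,s)=(0,1)$ shows that its parameters satisfy $(a,s)\to(0,1)$. Hence $q_{EP}$ and $p$ merge in total variation, and $Z_{EP}/Z\to1$.

**Step 6: VB for $\frac12<c<2$.** Consider the points $x_0+jL^2$ for $1\le j\le\tau/L^2$. There are $e^{L-o(L)}$ of them, and the values of $\xi$ at these points have pairwise correlations at most $2/L^2$. By Slepian's comparison with an equicorrelated Gaussian vector, one of them, say $\mu_*$, satisfies

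$$
\xi(\mu_*)\ge\sqrt{2L}-o(\sqrt L).
$$

For $q=\mathcal N(\mu_*,L^{-2})$ we have $\xi(q)=\xi(\mu_*)+o(1)$, $\rho m=O(1)$ and $KL(q\|q_0)=L+o(L)$. Therefore

$$
G_{VB}(q)\ge(\sqrt{2c}-1)L-o(L)\to\infty .
$$

By (12), $q_{VB}$ cannot be wide, so its standard deviation is below $L^3$. The interval of length $L^4$ centered at its mean has $q_{VB}$-probability tending to one. By Step 4, its posterior probability tends to zero. Thus $D(p,q_{VB})\to1$. ∎
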